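# Symbolic Bisimulation for Polymorphism and First-Class References at All Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koutavas, Lin and Tzevelekos characterised contextual equivalence by a symbolic environmental bisimulation, for a simply typed language whose references are all local. We extend the characterisation to closed, location-free programs of a call-by-value language with universal, existential and recursive types and first-class higher-order references, with or without reference equality. The bisimulation is sound and complete at every type, and the moves of the context contain no program code. For polymorphism with first-class references, a characterisation of this kind was known only under restrictions on the types below $\mathsf{ref}$. We also show that the context can take its type arguments from a grammar computed from the type of the programs. If that type does not mention $\mathsf{ref}$, the single argument $\mathsf{bool}$ suffices. In general no finite set of types does.

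**Keywords:** contextual equivalence · symbolic bisimulation · polymorphism · general references · operational game semantics

## 1 Introduction

Two programs are contextually equivalent if no client can tell them apart. Since this definition ranges over all clients, proof methods and tools replace it by a game in which unknown code is represented by names. Koutavas, Lin and Tzevelekos [7] give such a game, in the form of a labelled transition system (LTS), for the language $\lambda^{\mathsf{imp}}$. Their main theorem says that bisimilarity in this LTS is contextual equivalence. It is the basis of their equivalence checker Hobbit.

The language $\lambda^{\mathsf{imp}}$ is simply typed and has no reference types. ML has both polymorphism and first-class references, and the two interact. One location may be known at the types $\mathsf{ref}\,X$ and $\mathsf{ref}\,\mathsf{int}$, and it then acts as a cast between $X$ and $\mathsf{int}$. Jaber and Tzevelekos [6] built a trace model that tracks such casts. They proved it sound at all types. They proved it complete when no quantifier occurs below $\mathsf{ref}$ and the type variables below $\mathsf{ref}$ satisfy an inhabitation condition.

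This paper gives a characterisation without these restrictions. Our language has impredicative universal and existential types, recursive types, sums and general references (Sec. 3). For its closed, location-free expressions we prove the following.

- **Full abstraction** (Sec. 4). Similarity in a symbolic LTS is contextual approximation, and bisimilarity is contextual equivalence, at every type. Reference equality may be absent, typed as in ML, or allowed between arbitrary reference types.
- **Generic type arguments** (Sec. 5). The same holds when the context takes its types from a grammar read off the type of the programs. A type variable that is unrelated to references need only be instantiated with $\mathsf{bool}$.
- **A lower bound** (Sec. 5). There is a fixed type at which no finite set of instantiations suffices.

The theorem of [7] is recovered at simple types (Sec. 6). Our results concern the characterisation of equivalence. We do not give a decision procedure or an implementation.

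*Related work.* The shape of our LTS, including its treatment of divergence, comes from [7], which builds on Laird's trace semantics [10] and on normal-form bisimulation for state [2]. Later work removes the stack [9], or treats PCF [8], control [5] and metaprogramming [17], all without polymorphism. The closest results are [6] and Sumii's environmental bisimulation [15]. The latter is complete for polymorphism with references, but its clauses quantify over contexts. From it we take the idea of letting the observer operate on typed entries of an environment. Patterns with type names are due to Lassen and Levy [12]. Laird [11] shows that instantiation with the natural numbers suffices when references are modelled by read and write methods, and Bernardy et al. [1] compute test instances for pure programs. Our grammar uses a unification in the style of Steensgaard [14], and the passage to $\mathsf{bool}$ is a data-independence argument in the style of Wolper [16].

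## 2 High-Level Intuitions

We call the program *proponent* and its context *opponent*. In [6] the moves display locations and their contents. Completeness then requires that a context can observe everything displayed, which may fail.

*Example 1.* Consider two packages of type $\exists X.\exists Y.\ \mathsf{ref}(X\to\mathsf{unit})\times\mathsf{ref}(Y\to\mathsf{unit})$.

```
M = let r = ref (λx.()) in pack(unit, pack(unit, (r, r)))
N = pack(unit, pack(unit, (ref (λx.()), ref (λx.()))))
```

An ML client cannot compare the two references, because their types differ. It can write a function into one and read a function from the other, but it has no argument with which to call the result. The aliasing in $M$ is therefore invisible (see Ex. 10).

Our moves never display a location. Each time proponent passes a reference, opponent receives a new *handle*, with the type at which it was passed. Reading, writing, comparing and allocating are opponent moves. A location may have handles of several types, and a cast is a write through one handle followed by a read through another. The LTS does not need to work out which casts exist.

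It remains to decide which types opponent should supply to polymorphic code.

*Example 2.* The following have type $\forall X.\ \mathsf{ref}\,X\times\mathsf{ref}\,\mathsf{int}\to X$. The first is from [6].

```
M = ΛX. λ(x,y). y := 42; !x
N = ΛX. λ(x,y). let z = !x in y := 42; z
```

They differ only if $x$ and $y$ are the same location, which requires $X=\mathsf{int}$.

This instance is found by unifying the two reference types in the signature. We show that such unifications are the only reason for opponent to reveal the structure of a type. Elsewhere it can keep its values in a private table and hand out codes for them. Two codes are enough to expose the first difference between two programs.

## 3 Language and Semantics

The language $\lambda^{\mathsf{poly}}$ has the following syntax.

$$
\begin{aligned}
S,T,U ::={}& X\mid\mathsf{unit}\mid\mathsf{bool}\mid\mathsf{int}\mid T\times T\mid T+T\mid\mu X.T\mid\exists X.T\mid T\to T\mid\forall X.T\mid\mathsf{ref}\,T\\
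v,w ::={}& x\mid c\mid l\mid(v,v)\mid\mathsf{in}_k v\mid\mathsf{fold}\,v\mid\mathsf{pack}(T,v)\mid\mathsf{fix}\,f(x).e\mid\Lambda X.e\\
e ::={}& v\mid(e,e)\mid\mathsf{in}_k e\mid\mathsf{fold}\,e\mid\mathsf{pack}(T,e)\mid op(\vec e)\mid e\,e\mid e\,T\mid\mathsf{if}\ e\ \mathsf{then}\ e\ \mathsf{else}\ e\\
&\mid\mathsf{let}\ (x,y)=e\ \mathsf{in}\ e\mid\mathsf{case}\ e\ \mathsf{of}\ (\mathsf{in}_k x\Rightarrow e_k)_{k=1,2}\mid\mathsf{unfold}\,e\\
&\mid\mathsf{unpack}\ (X,x)=e\ \mathsf{in}\ e\mid\mathsf{ref}\,e\mid{!e}\mid e:=e\mid e==e
\end{aligned}
$$

Here $c$ ranges over base constants and $l$ over locations. The operations $op$ are total functions on base types, and include addition and equality. We call both $S\to T$ and $\forall X.T$ *function types*, and write $\Omega$ for a divergent expression. Terms carry the annotations that make their types unique, although we omit them.

Typing and left-to-right call-by-value reduction $\langle s,e\rangle\to\langle s',e'\rangle$ are standard [13]. We work up to renaming of locations, so reduction is deterministic. There are three *variants* of the language, and we fix any one of them:

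1. the location test $==$ is absent;
2. its operands must have the same reference type, as in ML;
3. its operands may have any two reference types, as in [6].

A *program* is a closed, well-typed expression without locations. We write $e{\Downarrow}$ if $e$ reduces to a value from the empty store.

**Definition 3 (Contextual Equivalence).** For programs $e_1,e_2:T$, let $e_1\le e_2$ if $\mathcal D[e_1]{\Downarrow}$ implies $\mathcal D[e_2]{\Downarrow}$ for every context $\mathcal D$, with any number of holes, such that both $\mathcal D[e_k]$ are programs of type $\mathsf{unit}$. Let $e_1\equiv e_2$ if $e_1\le e_2\le e_1$.

We shall extend the language with type constants, and with typed term constants called *names*. Names are values and have no reduction rules. Their types will be function types, reference types or type constants. The usual proof of type safety gives the following facts.

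- Reduction preserves types.
- A closed value is a name or is built by the introduction form of its type.
- A closed, well-typed expression with a well-typed store is a value, or reduces, or has the form $E[r]$. In the last case $E$ is an evaluation context, and $r$ applies, dereferences, assigns to or compares a name, with values or types as operands.

Reduction steps are also preserved by substituting closed values for names, and by *erasure*, which replaces every type in a term by a dummy.

## 4 LTS with Typed Handles

We use *type names* $\beta$ for the types of proponent, *handles* $i$ for its values, and *abstract names* $\alpha$ for the functions of opponent. An *interface type* is a closed type that may contain type names. A configuration is either $\bot$ or a tuple $\langle\Theta;\Pi;\Gamma;K;s;\hat e\rangle$, where:

- $\Theta$ lists the type names introduced so far, and gives an interface type to each handle and abstract name;
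- $\Pi$ is the stack of result types of the pending calls;
- $\Gamma$ maps type names to closed types and handles to closed values, and is also used as a substitution;
- $K$ is a stack of evaluation contexts and $s$ is a store;
- $\hat e$ is an expression in a *proponent configuration*, and $\cdot$ in an *opponent configuration*.

The pair $(\Theta,\Pi)$ is the *interface*. Values cross it as patterns, defined according to their interface type $S$.

| Type $S$ | Proponent pattern $D$ | Opponent pattern $p$ |
|---|---|---|
| base type | a constant | a constant |
| $S_1\times S_2$ | $(D_1,D_2)$, with $D_k$ at $S_k$ | $(p_1,p_2)$, with $p_k$ at $S_k$ |
| $S_1+S_2$ | $\mathsf{in}_kD$, with $D$ at $S_k$ | $\mathsf{in}_kp$, with $p$ at $S_k$ |
| $\mu X.S'$ | $\mathsf{fold}\,D$, with $D$ at $S'[S/X]$ | $\mathsf{fold}\,p$, with $p$ at $S'[S/X]$ |
| $\exists X.S'$ | $\mathsf{pack}(\beta,D)$, with $\beta$ fresh and $D$ at $S'[\beta/X]$ | $\mathsf{pack}(U,p)$, with $p$ at $S'[U/X]$ |
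| function type | a fresh handle | a fresh abstract name |
| $\mathsf{ref}\,S'$ or $\beta$ | a fresh handle | a handle $i$ with $\Theta(i)=S$ |

Here $U$ is any interface type over $\Theta$. Fresh names are chosen from left to right, always taking the least unused one. We write $\Theta_D$ and $\Theta_p$ for the fresh names of a pattern, with their types. By induction on values, each closed value of type $S\Gamma$ equals $D(\Gamma,\Gamma_D)$ for a unique pattern $D$ at $S$ and a unique map $\Gamma_D$ on its fresh names. We say that the value *splits* as $(D,\Gamma_D)$.

An *argument* $a$ for $S=S_1\to S_2$ is a pattern at $S_1$, and the result type is $S\cdot a=S_2$. For $S=\forall X.S'$, a proponent argument is a fresh type name, an opponent argument is an interface type, and $S\cdot a=S'[a/X]$. An actual type argument $U$ splits as $(\beta,[\beta\mapsto U])$.

Opponent's *commands* $\kappa$, with their result types, are:

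$$
\begin{array}{ll}
i\,a:S\cdot a&\text{if }\Theta(i)=S\text{ is a function type and }a\text{ is an opponent argument;}\\
{!i}:S,\qquad (i:=p):\mathsf{unit}&\text{if }\Theta(i)=\mathsf{ref}\,S\text{ and }p\text{ is at }S;\\
\mathsf{ref}_S\,p:\mathsf{ref}\,S&\text{if }p\text{ is at }S;\\
(i==j):\mathsf{bool}&\text{if the variant allows this at the types }\Theta(i),\Theta(j).
\end{array}
$$

The transitions follow. Opponent moves are underlined. In the first two rules the argument $a$, or the value $v$, splits as $(D,\Gamma_D)$.

$$
\begin{array}{ll}
\text{PropApp}&\langle\Theta;\Pi;\Gamma;K;s;E[\alpha\,a]\rangle\xrightarrow{\mathsf{app}(\alpha,D)}\langle\Theta,\Theta_D;\ \Theta(\alpha)\cdot D,\Pi;\ \Gamma,\Gamma_D;\ E,K;\ s;\ \cdot\rangle\\
\text{PropRet}&\langle\Theta;S,\Pi;\Gamma;K;s;v\rangle\xrightarrow{\mathsf{ret}(D)}\langle\Theta,\Theta_D;\ \Pi;\ \Gamma,\Gamma_D;\ K;\ s;\ \cdot\rangle\\
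\text{OpCmd}&\langle\Theta;\Pi;\Gamma;K;s;\cdot\rangle\xrightarrow{\underline{\mathsf{cmd}}(\kappa)}\langle\Theta,\Theta_\kappa;\ S,\Pi;\ \Gamma;\ K;\ s;\ \kappa\Gamma\rangle\quad\text{if }\kappa:S\\
\text{OpRet}&\langle\Theta;S,\Pi;\Gamma;E,K;s;\cdot\rangle\xrightarrow{\underline{\mathsf{ret}}(p)}\langle\Theta,\Theta_p;\ \Pi;\ \Gamma;\ K;\ s;\ E[p\Gamma]\rangle\quad\text{if }p\text{ is at }S\\
\text{Tau}&\langle\Theta;\Pi;\Gamma;K;s;e\rangle\xrightarrow{\tau}\langle\Theta;\Pi;\Gamma;K;s';e'\rangle\quad\text{if }\langle s,e\rangle\to\langle s',e'\rangle\\
\text{Term}&\langle\Theta;\cdot;\Gamma;\cdot;s;\cdot\rangle\xrightarrow{\downarrow}\bot\\
\text{Response}&C\xrightarrow{\eta}\bot\quad\text{if }\eta\ne{\downarrow}
\end{array}
$$

Transitions by the first five rules are *proper*, and labels of the first four are *moves*. A program $e:T$ starts in $C_e=\langle\cdot;T;\cdot;\cdot;\cdot;e\rangle$. We consider only configurations reachable from these.

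**Lemma 4.**

1. Configurations are well typed when each $\alpha$ has type $\Theta(\alpha)\Gamma$. That is, the store is well typed, $\Gamma(i):\Theta(i)\Gamma$, and $\hat e$ and $K$ have the types given by the successive entries of $\Pi\Gamma$.
2. A proponent configuration has exactly one proper transition.
3. An opponent configuration has at most one proper transition for each label, and its interface determines which labels have one.
4. A move and the interface before it determine the interface after it.

*Proof.* Part 1 is an induction on transitions, using type preservation and the fact that $p\Gamma:S\Gamma$ for $p$ at $S$. The only names in proponent's terms are abstract names, which have function types. Part 2 thus follows from progress and uniqueness of splitting. Parts 3 and 4 are read off the rules. ∎

Write $\overset{\tau}{\Rightarrow}$ for any number of $\tau$-steps. For $\eta\neq\tau$, write $\overset{\eta}{\Rightarrow}$ for an $\eta$-step with any number of $\tau$-steps around it.

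**Definition 5 (Bisimilarity and Traces).** A relation $\mathcal R$ is a *simulation* if, whenever $C_1\mathcal RC_2$ and $C_1\xrightarrow{\eta}C_1'$, we have $C_2\overset{\eta}{\Rightarrow}C_2'$ for some $C_2'$ with $C_1'\mathcal RC_2'$. It is a *bisimulation* if its converse is a simulation too. The largest such relations are $\lesssim$ and $\approx$. The set $\mathrm{Tr}(C)$ consists of the sequences of moves after which $C$ can perform $\downarrow$, ignoring $\tau$-steps. These notions apply to a program $e$ through $C_e$.

**Theorem 6 (Soundness and Completeness).** In each of the three variants, for every closed type $T$ and all programs $e_1,e_2:T$,

$$e_1\le e_2\iff\mathrm{Tr}(e_1)\subseteq\mathrm{Tr}(e_2)\iff e_1\lesssim e_2,\qquad\qquad e_1\equiv e_2\iff e_1\approx e_2 .$$

The proof is in Appendices A–C.

## 5 Generic Type Arguments

The LTS above, which we call *full*, lets opponent choose arbitrary types. We now restrict this choice.

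Fix the type $T$ of the programs, with its bound variables renamed apart. The *nodes* of $T$ are its variables and the occurrences of its non-variable subterms. A node $\mu X.A$, $\exists X.A$ or $\forall X.A$ has two children, $X$ and $A$.

**Definition 7 (Sorts).** Let $\sim$ be the least equivalence on nodes such that:

- (S1) $A\sim A'$ whenever $\mathsf{ref}\,A$ and $\mathsf{ref}\,A'$ are nodes;
- (S2) equivalent nodes with the same outermost type former have equivalent corresponding children;
- (S3) $X\sim\mu X.A$ for each node $\mu X.A$.

The class $[A]$ is the *sort* of $A$. The *shared* sorts form the least set that contains $[A]$ for each node $\mathsf{ref}\,A$, and contains the sorts of the children of each node of shared sort.

Sorts are computable by union–find. We tag each binder of $T$ with the sort of its variable. A type name inherits the tag of the binder for which it is introduced, and equality of interface types now includes tags. For each sort $\sigma$, the set $\mathcal G_\sigma$ is generated by:

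- (G1) $\mathsf{bool}\in\mathcal G_\sigma$;
- (G2) $\beta\in\mathcal G_\sigma$ for each type name $\beta$ of sort $\sigma$ in $\Theta$;
- (G3) $A\theta\in\mathcal G_\sigma$ if $A$ is a non-variable node of sort $\sigma$ and $\theta(X)\in\mathcal G_{[X]}$ for each free variable $X$ of $A$.

**Definition 8 (Reduced LTS).** The *reduced* LTS has the rules of Sec. 4 over tagged types, with two restrictions.

- (R1) A type that opponent supplies for a binder of sort $\sigma$ belongs to $\mathcal G_\sigma$ if $\sigma$ is shared, and is $\mathsf{bool}$ otherwise.
- (R2) A command $\mathsf{ref}_S\,p$ is allowed only if $\mathsf{ref}\,S$ is generated by (G3).

We write $\mathrm{Tr}^r$ for its traces.

**Theorem 9 (Generic Type Arguments).** Thm. 6 remains true when traces, similarity and bisimilarity are those of the reduced LTS.

The proof is also in Appendices A–C.

*Example 10.* In Ex. 2 we have $X\sim\mathsf{int}$, so opponent tries only $\mathsf{bool}$ and $\mathsf{int}$.

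In Ex. 1 we have $X\sim Y$, and both programs start with the move $\mathsf{ret}(\mathsf{pack}(\beta,\mathsf{pack}(\gamma,(i,j))))$. In the reduced LTS every handle has type $V\to\mathsf{unit}$ or $\mathsf{ref}(V\to\mathsf{unit})$, with $V\in\{\mathsf{bool},\beta,\gamma\}$. There are no opponent patterns at $\beta$ or $\gamma$, so only functions with $V=\mathsf{bool}$ can be called. Consider pairs of opponent configurations with the same interface in which:

- two handles of the same reference type alias on one side exactly when they alias on the other;
- the function handles and cells with $V=\mathsf{bool}$ hold the same abstract names on both sides;
- all evaluation contexts in the stacks are empty.

Cells with $V=\mathsf{bool}$ are distinct from the other cells, by typing. In variants 1 and 2, each opponent move therefore gets the same reply on both sides and leads to another such pair. Hence $M\equiv N$ in these variants. In variant 3 the command $i==j$ separates them.

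**Corollary 11.** Let $\Lambda X.e_1,\Lambda X.e_2:\forall X.S$ be programs, and suppose that $[X]$ is not shared (for example, $S$ does not mention $\mathsf{ref}$). Then $\Lambda X.e_1\equiv\Lambda X.e_2$ if and only if $e_1[\mathsf{bool}/X]\equiv e_2[\mathsf{bool}/X]$.

*Proof.* The programs $(\Lambda X.e_k)\,\mathsf{bool}$ and $e_k[\mathsf{bool}/X]$ have the same traces, which gives the forward direction. Conversely, the programs $f_k=\lambda\_.\,e_k[\mathsf{bool}/X]$ are equivalent, so they have the same full traces. A reduced trace of $\Lambda X.e_k$ starts with $\mathsf{ret}(i)$ and uses $i$ only in commands $i\,\mathsf{bool}$. If we drop tags and replace these commands by $i\,()$, then $f_k$ makes the same transitions as $\Lambda X.e_k$. So the reduced traces agree, and Thm. 9 applies. ∎

**Corollary 12.** Let $\mathcal L$ be $\lambda^{\mathsf{imp}}$, or the sublanguage obtained by removing any of $+,\mu,\exists,\forall$. Programs of $\mathcal L$ that are equivalent in $\mathcal L$ are equivalent in $\lambda^{\mathsf{poly}}$.

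*Proof.* Inequivalent programs are separated by a reduced trace. By Lem. 15 and Prop. 22, the test built from that trace separates them too. It uses only the type formers of $T$ together with $\mathsf{unit},\mathsf{bool},\to,\mathsf{ref}$. If $T$ has no $\mathsf{ref}$, it uses references only as local variables. ∎

In (R1), $\mathsf{unit}$ cannot replace $\mathsf{bool}$, as the two projections at $\forall X.\,X\times X\to X$ show. Nor can a finite set replace the grammar. Let

$$T_*=\forall X.\ \mathsf{ref}(\mathsf{int}\times X)\times\mathsf{ref}(\mathsf{int}\times(\mathsf{int}\times X))\to\mathsf{unit}.$$

Here $\mathcal G_{[X]}$ consists of the types $U_0=\mathsf{bool}$ and $U_{j+1}=\mathsf{int}\times U_j$.

**Proposition 13.** For each $n\ge1$ there are inequivalent programs of type $T_*$ such that every full trace belonging to just one of them instantiates $X$ with at least $n+1$ different types.

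*Proof.* For an integer $m$, let $G_m$ be:

```
let prev = ref (λ_.()) in let k = ref 0 in
ΛX. λ(x,y). x := (0, snd !x); (!prev) ();
            k := (if fst !x = 1 then !k + 1 else 0);
            prev := (λ_. y := (1, snd !y));
            if !k = m then Ω else ()
```

The body calls no opponent function. It increments $k$ exactly when $x$ is the location that the preceding call received as $y$, and resets $k$ otherwise. Locations have unique types, so in the first case the current instance of $X$ is $\mathsf{int}\times U$, where $U$ is the preceding instance.

The programs $G_n$ and $G_{-1}$ behave identically until $k$ reaches $n$. That takes $n+1$ calls at pairwise different instances. It can be achieved by allocating $l_j:\mathsf{ref}(\mathsf{int}\times U_j)$ for $j\le n+1$, and calling the instance $U_j$ on $(l_j,l_{j+1})$ for $j=0,\dots,n$. Then only $G_n$ diverges. ∎

## 6 Comparison with Existing Characterisations

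| | Polymorphism | References at the interface | Avoids quantifying over contexts | Complete at |
|---|---|---|---|---|
| Koutavas et al. [7, 9] | no | no | yes | all types |
| Laird [10] | no | yes | yes | all types |
| Laird [11] | yes | as read/write methods | yes | all types |
| Sumii [15], Dreyer et al. [4] | yes | yes | no | all types |
| Jaber and Tzevelekos [6] | yes | yes | yes | restricted types |
| Thms. 6 and 9 | yes | yes | yes | all types |

At the types of $\lambda^{\mathsf{imp}}$, the reduced LTS has no type names and no reference commands. It differs from that of [7] only in recording types, choosing fresh names canonically, and performing the first reduction of an opponent call as a $\tau$-step. Thm. 9 and Cor. 12 thus give the soundness and completeness theorem of [7].

System ReF [6] is, up to notation, variant 3 without $+$ and $\mu$, with integers for booleans and a constant $\Omega$ in place of recursion. Our tests use recursion only for $\Omega$. Contexts of System ReF may start from a nonempty store. This adds no power, because without $\mu$ every closed type has a terminating program, so a context can allocate the store and then fill it. Our theorems therefore hold for closed, location-free terms of System ReF at all types. They do so through a different model, and make no new claim about the model of [6].

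For types without $\mathsf{ref}$, Cor. 11 is close to Laird's result on instantiation with the natural numbers [11]. Prop. 13 shows that neither one instance nor finitely many can suffice with first-class references, and Thm. 9 supplies the replacement.

## 7 Conclusion

Typed handles give a fully abstract symbolic bisimulation for polymorphism with first-class references. The type arguments that it has to explore are determined by the ways in which the reference types of the signature can coincide.

We have not transferred the up-to techniques of [7]. Up to separation in particular needs a new argument, because opponent can pass a reference from one component to another. Allocation commands also make the state space infinite, so a tool would need to delay allocations until they are used.

## A Proof of Theorems 6 and 9

Lem. 4 holds for the reduced LTS with the same proof. The next lemma follows the corresponding argument of [7].

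**Lemma 14.** In the full and in the reduced LTS, similarity is trace inclusion and bisimilarity is trace equality.

*Proof.* A simulation transfers any sequence of transitions ending in $\downarrow$, so it implies trace inclusion. Conversely, let $\mathrm{Tr}(C_1)\subseteq\mathrm{Tr}(C_2)$ and $C_1\xrightarrow{\eta}C_1'$. Note that $\bot$ has no traces.

If $\eta={\downarrow}$, then $C_2$ has the empty trace and can match the step. If $\eta\neq{\downarrow}$ and $\mathrm{Tr}(C_1')=\emptyset$, then $C_2$ answers by Response.

In the remaining cases the step is proper. A $\tau$-step preserves traces by Lem. 4, and $C_2$ stays put. For a move, some trace of $C_2$ starts with $\eta$, so $C_2\overset{\eta}{\Rightarrow}C_2'$ by proper steps. By Lem. 4, $\mathrm{Tr}(C_k')=\{t\mid\eta t\in\mathrm{Tr}(C_k)\}$ for $k=1,2$.

These answers preserve both inclusion and equality of trace sets. ∎

**Lemma 15.** Let $t$ be a reduced trace of some program of type $T$, and let $|t|$ be $t$ without tags. For every program $e:T$, we have $t\in\mathrm{Tr}^r(e)$ if and only if $|t|\in\mathrm{Tr}(e)$.

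*Proof.* By induction along $t$. Proponent transitions ignore tags. Each opponent move of $t$ is enabled, in both systems, by the interface that the preceding moves determine. ∎

A *test* is a value $h:T\to\mathsf{unit}$ that is a program.

**Lemma 16 (Context Lemma).** $e_1\le e_2$ if and only if $h\,e_1{\Downarrow}$ implies $h\,e_2{\Downarrow}$ for all tests $h$.

*Proof.* Assume the condition on tests, and let $\mathcal D[e_1]{\Downarrow}$. We may assume that each hole occurs as $(\lambda\_.[\cdot])\,()$, since this expansion does not affect termination. Substitution does not alter the copies of a program. Evaluating a copy does not touch the existing store, and always has the same outcome up to fresh locations.

Suppose the run of $\mathcal D[e_1]$ evaluates $n$ copies of $e_1$. For programs $d_1,\dots,d_n:T$, put

$$H(\vec d)=\mathsf{let}\ x_1=d_1\ \mathsf{in}\cdots\mathsf{let}\ x_n=d_n\ \mathsf{in}\ \mathsf{let}\ k=\mathsf{ref}\,0\ \mathsf{in}\ \mathcal D[\mathit{next}].$$

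Here $\mathit{next}$ increments $k$, returns $x_j$ if the new count is $j\le n$, and diverges otherwise. The run of $H(e,\dots,e)$ is that of $\mathcal D[e]$, with $n$ evaluations of $e$ done in advance and any further one replaced by divergence. So $H(e_1,\dots,e_1){\Downarrow}$, and $H(e_2,\dots,e_2){\Downarrow}$ implies $\mathcal D[e_2]{\Downarrow}$.

The first $n$ bindings commute. Hence $H(\vec d)$ terminates exactly when $h\,d_j$ does, where the test $h$ abstracts $x_j$ from the rest of $H$. We can therefore replace $e_1$ by $e_2$ one position at a time. The other direction is immediate. ∎

### A.1 Running a Test Against the LTS

In Appendix B, patterns will also contain *codes*. These are names that opponent introduces and that proponent may repeat in its own patterns. We allow for them here.

A *context state* is a tuple $Q=\langle\Xi;L;u;\hat m\rangle$. The map $\Xi$ sends abstract names and codes to values, $L$ is a stack of evaluation contexts, $u$ is a store, and $\hat m$ is an expression or $\cdot$. The terms of $Q$ may contain handles and type names, but no abstract names or codes. A test $h$ starts in $Q_h=\langle\cdot;\,h\,[\cdot];\,\cdot;\,\cdot\rangle$. The moves are:

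$$
\begin{aligned}
\langle\Xi;F,L;u;\cdot\rangle&\xrightarrow{\mathsf{ret}(D)}\langle\Xi;L;u;F[D\Xi]\rangle\\
\langle\Xi;L;u;\cdot\rangle&\xrightarrow{\mathsf{app}(\alpha,D)}\langle\Xi;L;u;\Xi(\alpha)\,(D\Xi)\rangle\\
\langle\Xi;L;u;F[\kappa\Xi']\rangle&\xrightarrow{\underline{\mathsf{cmd}}(\kappa)}\langle\Xi,\Xi';F,L;u;\cdot\rangle\\
\langle\Xi;L;u;p\Xi'\rangle&\xrightarrow{\underline{\mathsf{ret}}(p)}\langle\Xi,\Xi';L;u;\cdot\rangle
\end{aligned}
$$

Here $\Xi'$ gives values to the names introduced by the label. The $\tau$-steps of $Q$ are the reductions of $\langle u,m\rangle$, and the steps from $F[i==l]$ or $F[l==i]$ to $F[\mathsf{false}]$, where $i$ is a handle of reference type and $l\in\mathrm{dom}(u)$.

A *joint run* of $e$ and $h$ starts in $(C_e,Q_h)$. At each step one side makes a $\tau$-step, or both make the same move. Only proper transitions are used, and the two stores are kept disjoint. The run is *successful* if it ends with $\Pi$ empty and $\hat m$ a value. Its moves then form a trace of $e$.

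**Lemma 17 (Composition).** If $e$ and $h$ have a successful joint run, then $h\,e{\Downarrow}$. If $h\,e{\Downarrow}$, then each of their joint runs has finitely many $\tau$-steps.

*Proof.* In a joint run exactly one side has an active expression. The contexts in $K$ and $L$ number $|\Pi|$ in total. In order of pushing they alternate between the two stacks, and the latest belongs to the inactive side.

Define the *read-back* of $(C,Q)$ as follows. Plug the active expression into these contexts, latest first, take the union of the stores, and erase types. Then repeatedly substitute $\Gamma$ for handles and $\Xi$ for abstract names and codes. This process ends, because the value of a name mentions only names introduced by earlier moves.

The initial read-back is the erasure of $h\,e$ with the empty store. A move leaves the read-back unchanged, since it only replaces subvalues by names that denote them, or names by their values, and pushes or pops a context. A reduction on either side is one reduction of the read-back. So is the extra step for $i==l$, because $\Gamma(i)$ is a location of $s$ by Lem. 4 and thus differs from $l$.

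At the end of a successful run the read-back is a value. Both claims follow by determinism of reduction. ∎

**Proof of Thms. 6 and 9.** We have a cycle of implications:

$$e_1\le e_2\ \Longrightarrow\ \mathrm{Tr}(e_1)\subseteq\mathrm{Tr}(e_2)\ \Longrightarrow\ \mathrm{Tr}^r(e_1)\subseteq\mathrm{Tr}^r(e_2)\ \Longrightarrow\ e_1\le e_2 .$$

The first follows from Prop. 22 below, the second from Lem. 15, and the third is Prop. 21 below. Lem. 14 gives the remaining statements. ∎

## B Soundness

We go through an auxiliary LTS in which opponent hides values behind codes.

### B.1 The Coded LTS

For each untagged interface type $U$, introduce a type constant $\ulcorner U\urcorner$, called a *code type*. Substitutions do not act inside it. The *decoding* $|S|$ drops the tags of $S$ and replaces each $\ulcorner U\urcorner$ by $U$. Decoding commutes with substitution for type variables. An *instance* of a node $A$ is an untagged interface type obtained by substituting such types for the free variables of $A$.

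The types that are *good at $\sigma$* are generated by (G2) and (G3), reading "good at $\sigma$" for "in $\mathcal G_\sigma$", together with:

- (G1′) $\ulcorner U\urcorner$ is good at $\sigma$ if $\sigma$ is not shared, or if $U$ is neither a type name of sort $\sigma$ nor an instance of a non-variable node of sort $\sigma$.

The *coded* LTS is the reduced LTS with three changes.

- Good types replace the sets $\mathcal G_\sigma$, and opponent supplies an arbitrary code type at a sort that is not shared.
- An opponent pattern at a code type is a fresh code of that type. Codes are drawn from their own supply of names and recorded in $\Theta$.
- A proponent value of code type is necessarily a code, and is its own pattern.

Write $\mathrm{Tr}^\#$ for the traces of this LTS. Context states read the types in labels through $|\cdot|$. Lems. 4 and 17 hold with the same proofs, since no term eliminates a value of code type.

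**Lemma 18 (Good Types).**

1. If $A\theta$ is good by (G3), then its components are good at the sorts of the corresponding children of $A$. For a binder of $X$, a component means the body with any type good at $[X]$ substituted for $X$.
2. For every untagged interface type $U$ and sort $\sigma$, some $S$ with $|S|=U$ is good at $\sigma$. If $\sigma$ is not shared, $S$ can be taken to be a code type.
3. If $S,S'$ are good at a shared sort $\sigma$ and $|S|=|S'|$, then $S=S'$.

*Proof.* (1) A component has the form $A'\theta'$, where $A'$ is a child of $A$ and $\theta'$ maps variables to types that are good at their sorts. If $A'$ is a variable we are done. Otherwise apply (G3).

(2) If $\sigma$ is not shared, take $\ulcorner U\urcorner$. Otherwise use induction on the size of $U$. A type name of sort $\sigma$ represents itself. If $U=A\theta$ for a non-variable node $A$ of sort $\sigma$, then each $\theta(X)$ is smaller than $U$. Represent it at $[X]$ and apply (G3). In all other cases (G1′) applies.

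(3) Use induction on the size of $|S|$. The side condition of (G1′) excludes the decoding of every type that is good at $\sigma$ by (G2) or (G3). So if one of $S,S'$ is a code type, both are, and they are equal. If one is a type name, the other is the same name.

Otherwise $S=A\theta$ and $S'=A'\theta'$, where $A\sim A'$ have the same outermost former. Their corresponding children have equal sorts by (S2), and these sorts are shared. By (1) and the induction hypothesis, the components of $S$ and $S'$ are equal. In the case of a binder the tags agree, and we compare the bodies after substituting one new type name of that sort for both bound variables. ∎

The type $T$ is good by (G3). The unfolding of a good recursive type is good, by part 1 and (S3). By induction on transitions, all types in $\Theta$, and all types at which opponent forms patterns, are therefore good at some sort. Two consequences will be used.

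- (∗) A good type $\mathsf{ref}\,S$ decodes to an instance of a $\mathsf{ref}$ node.
- (∗∗) Two good reference types with the same decoding are equal.

The first holds because only (G3) generates reference types. For the second, the two content types are good at the same shared sort by (S1), so part 3 applies.

### B.2 Decomposing a Terminating Run

**Lemma 19.** If $h\,e{\Downarrow}$, then $e$ and $h$ have a successful joint run in the coded LTS.

*Proof.* We build the run while maintaining two invariants.

- (I1) $Q$ is well typed when type names are constants and each handle $i$ has type $|\Theta(i)|$. Each $\Xi(n)$ has type $|\Theta(n)|$. The types of $\hat m$ and $L$ are given by the decoded entries of $\Pi$, followed by $\mathsf{unit}$.
- (I2) No location of $u$ has a type $\mathsf{ref}\,U$ that is an instance of a $\mathsf{ref}$ node.

*Claim.* If $S$ is good and $w:|S|$ is a closed value of $Q$, then $w=p\Xi'$ for some opponent pattern $p$ at $S$ and some $\Xi'$ respecting (I1).

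We prove the claim by induction on $w$.

- At a code type or function type, take a fresh code or abstract name and map it to $w$.
- At a base, product, sum or recursive type, use canonical forms, Lem. 18(1) and the induction hypothesis.
- At $\exists X.S'$ we have $w=\mathsf{pack}(U,w')$. Lem. 18(2) gives a permitted $V$ with $|V|=U$. Continue with $w'$ at $S'[V/X]$.
- At a type name $\beta$, the value is a handle $i$ with $|\Theta(i)|=\beta$. Handles never have code types, so $\Theta(i)=\beta$.
- At a reference type, $w$ is not a location, by (∗) and (I2). So it is a handle $i$ with $|\Theta(i)|=|S|$, and (∗∗) gives $\Theta(i)=S$.

This proves the claim. We now extend any run that is not yet successful.

If proponent is active, take its unique proper transition. If this is a move, $Q$ can follow it. Invariant (I1) is preserved, because a pattern $D$ at $S$ gives $D\Xi:|S|$ and decoding commutes with instantiation.

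If $Q$ is active with expression $m$, progress leaves four cases.

1. $m$ is a value. Then $\Pi$ is not empty. Apply the claim at its top type and play $\underline{\mathsf{ret}}(p)$.
2. $m=F[\mathsf{ref}\,w]$, and the type of the new reference is an instance $A\theta$ of a $\mathsf{ref}$ node. Representing each $\theta(X)$ by Lem. 18(2) gives a type $\mathsf{ref}\,S$ that is permitted by (R2) and decodes to $A\theta$. Apply the claim to $w$ and play $\underline{\mathsf{cmd}}(\mathsf{ref}_S\,p)$.
3. $m=F[r]$, where $r$ is $i\,w$, $i\,U$, $!i$, $i:=w$ or $i==j$. Play the corresponding command, using the claim for $w$ and Lem. 18(2) for $U$. In variant 2 the comparison is permitted by (∗∗).
4. Otherwise $Q$ has a $\tau$-step, which we take. It preserves (I2) because case 2 does not apply.

It remains to show that the construction stops. By Lem. 17, an infinite run would end in an infinite sequence of moves without $\tau$-steps. We exclude this by the usual argument on the age of names (cf. [3]).

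A reference command is followed by a $\tau$-step, so the sequence would consist of returns and function calls. Returns shorten $\Pi$, so a call must occur. After a call of a name, the active expression applies the value of that name. If no $\tau$-step follows, this value is itself a name, introduced strictly earlier, and the next move calls it. This cannot continue forever. ∎

### B.3 From Codes to Booleans

**Lemma 20.** If $\mathrm{Tr}^r(e_1)\subseteq\mathrm{Tr}^r(e_2)$, then $\mathrm{Tr}^\#(e_1)\subseteq\mathrm{Tr}^\#(e_2)$.

*Proof.* A *colouring* $\chi$ maps codes to booleans. It acts on configurations and labels by replacing each code by its colour and each code type by $\mathsf{bool}$, and removing the codes from $\Theta$.

A colouring sends each proper coded transition $C\xrightarrow{\eta}C'$ to a proper reduced transition $\chi C\xrightarrow{\chi\eta}\chi C'$. For $\tau$-steps, this is closure of reduction under substitution. For proponent moves, a value with pattern $D$ at $S$ is sent to one with pattern $\chi D$ at $\chi S$. For opponent moves, $\chi$ sends permitted types to permitted types and preserves equalities between types.

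Suppose that $t\in\mathrm{Tr}^\#(e_1)\setminus\mathrm{Tr}^\#(e_2)$. Let $t_0$ be the longest prefix of $t$ that $e_2$ can perform by proper transitions. The interface determines which opponent moves are enabled and whether $\downarrow$ is. Hence $t=t_0\,\eta\,t_1$ for a proponent move $\eta$. After $t_0$, the program $e_2$ either diverges or makes a unique move $\eta'\ne\eta$.

In the first case take any $\chi$. In the second, consider the leftmost difference between $\eta$ and $\eta'$. If it is between two codes, give them different colours. Otherwise it concerns the kind of move, the name called, a constant or an injection, and every colouring preserves it. So we can choose $\chi$ with $\chi\eta\ne\chi\eta'$.

Now $\chi t\in\mathrm{Tr}^r(e_1)$. After $\chi t_0$, the program $e_2$ diverges or plays $\chi\eta'$. By determinism $\chi t\notin\mathrm{Tr}^r(e_2)$, a contradiction. ∎

**Proposition 21 (Soundness).** If $\mathrm{Tr}^r(e_1)\subseteq\mathrm{Tr}^r(e_2)$, then $e_1\le e_2$.

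*Proof.* Let $h\,e_1{\Downarrow}$. Lem. 19 gives a successful joint run, whose moves form some $t\in\mathrm{Tr}^\#(e_1)$. By Lem. 20, $t\in\mathrm{Tr}^\#(e_2)$. The transitions of the context state depend on the program only through the moves. Interleaving them with the transitions of $e_2$ along $t$ gives a successful joint run of $e_2$ and $h$. So $h\,e_2{\Downarrow}$ by Lem. 17, and Lem. 16 applies. ∎

## C Completeness

As in the definability proofs of [5, 10], a test keeps the future behaviour of its functions in references. The additional difficulty is scope, since an old function may have to use a type received after the function was created. We deal with this by nesting the code for each move inside the code for the preceding one.

**Proposition 22 (Definability).** Let $t$ be a full trace of some program of type $T$. There is a test $h_t$ such that, for every program $e:T$, we have $h_t\,e{\Downarrow}$ if and only if $t\in\mathrm{Tr}(e)$.

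*Proof.* Write $t=\eta_0\,\omega_1\eta_1\cdots\omega_n\eta_n$, with proponent moves $\eta_k$ and opponent moves $\omega_k$. Let $D_k$ be the pattern or type argument in $\eta_k$. A program has no abstract names, so $\eta_0$ is a return. Let $R_k$ be the top of $\Pi$ after $\eta_{k-1}$, or $\mathsf{unit}$ if $\Pi$ is empty. Thus $R_1=R_{n+1}=\mathsf{unit}$. In the code below, type names are read as type variables, and handles and abstract names as term variables.

*Matching.* Define:

$$
\begin{aligned}
\mathsf{match}(x,c,M)&=\mathsf{if}\ x=c\ \mathsf{then}\ M\ \mathsf{else}\ \Omega\\
\mathsf{match}(x,i,M)&=\mathsf{let}\ i=x\ \mathsf{in}\ M\\
\mathsf{match}(x,(D,D'),M)&=\mathsf{let}\ (y,y')=x\ \mathsf{in}\ \mathsf{match}(y,D,\mathsf{match}(y',D',M))\\
\mathsf{match}(x,\mathsf{in}_kD,M)&=\mathsf{case}\ x\ \mathsf{of}\ \mathsf{in}_ky\Rightarrow\mathsf{match}(y,D,M)\mid\mathsf{in}_{3-k}y\Rightarrow\Omega\\
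\mathsf{match}(x,\mathsf{fold}\,D,M)&=\mathsf{let}\ y=\mathsf{unfold}\,x\ \mathsf{in}\ \mathsf{match}(y,D,M)\\
\mathsf{match}(x,\mathsf{pack}(\beta,D),M)&=\mathsf{unpack}\ (\beta,y)=x\ \mathsf{in}\ \mathsf{match}(y,D,M)
\end{aligned}
$$

Let $D,D'$ be proponent patterns at the same type and interface. If they are equal, then $\mathsf{match}(D',D,M)$ reduces to $M$ with the variables of $D$ replaced by the corresponding names. Otherwise they first differ in a constant or an injection, and the match diverges.

*Cells.* For a function type $S$, let $\mathsf{div}_S$ be $\lambda x.\Omega$ or $\Lambda X.\Omega$, as appropriate. Let $\mathit{decl}_k$ consist of the bindings

$$\mathsf{let}\ r_\alpha=\mathsf{ref}\ \mathsf{div}_{\Theta(\alpha)}\ \mathsf{in}\ \mathsf{let}\ \alpha=\lambda x.(!r_\alpha)\,x\ \mathsf{in}$$

for each $\alpha$ introduced by $\omega_k$. At a universal type we use $\Lambda X.(!r_\alpha)\,X$ instead. Each command $\omega_j$ will also have a cell $q_j$. The *cell of a proponent move* is $r_\alpha$ if the move calls $\alpha$, and $q_j$ if it answers $\omega_j$. For $k\ge1$, let $z_k$ be the cell of $\eta_k$.

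*The test.* Put $M_{n+1}=()$. For $k=n,\dots,1$, put

$$
H_k=\begin{cases}
\Lambda\beta.\ z_k:=\mathsf{div};\ M_{k+1}&\text{if }D_k\text{ is a type argument }\beta,\\
\lambda x.\ z_k:=\mathsf{div};\ \mathsf{match}(x,D_k,M_{k+1})&\text{otherwise.}
\end{cases}
$$

If $\omega_k=\underline{\mathsf{ret}}(p)$, put

$$M_k=\mathit{decl}_k\ \ z_k:=H_k;\ p .$$

If $\omega_k=\underline{\mathsf{cmd}}(\kappa)$ with $\kappa:S_k$, put

$$M_k=\mathit{decl}_k\ \ \mathsf{let}\ q_k=\mathsf{ref}\ \mathsf{div}_{S_k\to R_k}\ \mathsf{in}\ z_k:=H_k;\ \mathsf{let}\ y=\kappa\ \mathsf{in}\ (!q_k)\,y .$$

Finally, let $h_t=\lambda x.\,\mathsf{match}(x,D_0,M_1)$.

*Typing.* The term $M_k$ lies in the scope of all names and cells of earlier moves. We check that $M_k:R_k$ by downward induction. Opponent patterns and commands are well typed by their definition. It remains to see that $H_k$ has the content type of $z_k$.

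- If $\eta_k$ calls $\alpha:S\to S'$, then $R_{k+1}=S'$, so $H_k:S\to S'$.
- If $\eta_k$ calls $\alpha:\forall X.S$, then $R_{k+1}=S[\beta/X]$ with $\beta$ fresh, so $H_k:\forall X.S$.
- If $\eta_k$ answers $\omega_j$, then $\Pi$ is restored to its value before $\omega_j$. So $R_{k+1}=R_j$ and $H_k:S_j\to R_j$.

In the first and third cases, $R_{k+1}$ mentions only type names introduced before $\eta_k$. Thus no type variable escapes from an $\mathsf{unpack}$. Hence $h_t$ is a test.

*Behaviour.* We construct a joint run of $e$ and $h_t$ in the full LTS. The cells are allocated in the store $u$, and the commands of $t$ are played as moves. If $e$ diverges or returns a pattern other than $D_0$, the run has infinitely many $\tau$-steps. Otherwise we maintain the following property: after the moves of $t$ up to $\eta_{k-1}$, the context state reaches $M_k$, with its variables instantiated, and every cell holds $\mathsf{div}$.

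For $k\le n$, the context state then stores $H_k$ in $z_k$ and plays $\omega_k$. The configuration accepts this move by Lem. 4. Proponent now diverges or makes a move $\eta$. In the second case, the context state runs the content of the cell of $\eta$.

- If this cell is not $z_k$, its content diverges.
- If it is $z_k$ but $\eta\ne\eta_k$, the two moves differ in their patterns, since a type argument is always the next fresh name. So the match diverges.
- If $\eta=\eta_k$, the cell is reset and $M_{k+1}$ is reached.

If $t\in\mathrm{Tr}(e)$, the run therefore reaches $M_{n+1}=()$ with $\Pi$ empty, and is successful. Otherwise it has infinitely many $\tau$-steps. Lem. 17 completes the proof. ∎
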